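# Eigenvalues in the hole of large time-lagged correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lag-$\tau$ correlation matrix of $N$ complex Gaussian time series of length $T$, uncorrelated in time, when $N/T\to r>1$. For short lags its limiting spectrum is a ring together with zero modes. We show that the hole of the ring is not empty, although the cyclic approximation leaves only zero modes there. Let $\tau=o(T)$, and let the spatial covariance be well conditioned and have a limiting spectrum. For fixed $\tau$, the eigenvalues in the hole converge to the zeros of the determinant of a $\tau\times\tau$ Gaussian power series, and we find the law of their condition numbers. For $\tau\to\infty$, their counting measure divided by $\tau$ converges to an explicit density. In both cases the eigenvectors are partly localized at the ends of the record. For identity covariance and $\tau/T\to\beta\in(0,1)$, we prove that the hole closes and the limiting spectrum is a full disc.

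## 1 Introduction

The spectrum of a correlation matrix is interpreted by comparison with the spectrum of pure noise. Eigenvalues that fall outside the noise region are then candidates for a signal. For observations $x_1,\dots,x_T\in\mathbb C^N$ and a lag $\tau$, the matrix of interest and its cyclic approximation are

$$
C=\frac1T\sum_{t=1}^{T-\tau}x_tx_{t+\tau}^\dagger,\qquad 
C^{\rm cyc}=C+\frac1T\sum_{t=1}^{\tau}x_{T-\tau+t}\,x_t^\dagger . \tag{1}
$$

For short lags and $N>T$, the noise region is a ring. We ask whether its hole really contains nothing but zero modes, and how the answer depends on the lag. Four lines of earlier work bear on this question.

(i) *The ring.* Jarosz [1], and Nowak and Tarnowski [2], derived the limiting law for white noise, with inner radius $(r-1)^{3/2}/\sqrt r$. The derivation in [2] passes to $C^{\rm cyc}$ and treats the cyclic shift as a Haar unitary. Bose and Hachem [3] proved the law for $C^{\rm cyc}$, and Yao and Yuan [4] proved it for $C$. Such results do not see a set of $o(N)$ eigenvalues.

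(ii) *Deep lags.* For $\tau$ proportional to $T$, paper [2] gives an equation for the quaternionic Green's function, solves the problem for $\tau\ge T/2$, and obtains an outer radius from a matching condition.

(iii) *Noisy Toeplitz matrices.* Bordenave and Capitaine [5] found that a Jordan block with additive i.i.d. noise has outliers in its hole, given by the zeros of a Gaussian analytic function. With Chapon [6] they extended this to banded Toeplitz matrices. We borrow their comparison with a circulant matrix. In their work the rank of the difference is bounded.

(iv) *Truncations.* Truncated Haar unitary matrices are exactly solvable [7]. Krishnapur [8], generalizing Peres and Virág [9], related them to matrix-valued Gaussian power series; see also [10]. Bousseyroux and Potters [11] recently computed, at a physicist's level of rigor, the mean density in the hole of a rotationally invariant matrix multiplied by a projection of corank one.

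In this paper we show that the number of eigenvalues in the hole is proportional to the lag. Let $s$ be the radius of the hole. For the complex Gaussian noise of Section 2 and $\tau=o(T)$, the number of non-zero eigenvalues of $C$ with $|z|<\rho s$, $\rho<1$, is governed by

$$
\tau\left(\frac{\rho^2}{1-\rho^2}+\frac{q\rho^2}{1-q\rho^2}\right). \tag{2}
$$

Here $q\in(0,1)$ depends on $r$ and on the spatial covariance, and $q=1-1/r$ for white noise. For fixed $\tau$, (2) is the mean of a limiting point process (Theorem 1). For $\tau\to\infty$ it is a law of large numbers (Theorem 2). The cyclic approximation gives zero instead. At $\tau=1$, replacing the shift by a Haar unitary and using [11] gives only the first term.

For $\tau=1$ the limiting process is, up to scaling, the one found in [5] for the additive model. To our knowledge its appearance in lagged correlations is new. So are the control of all ranks $\tau=o(T)$, the time profile and condition numbers of these eigenvectors (Theorem 3), and the closing of the hole at every deep lag for white noise (Theorem 4).

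Section 2 collects the tools. Section 3 reduces the problem to a $\tau\times\tau$ matrix and shows that this matrix is Gaussian up to an error that is small in operator norm. Section 4 draws the consequences, Section 5 treats deep lags, and Section 6 concludes. Three technical estimates are proved in the appendices.

*Notation.* The norm $\|\cdot\|$ is the operator norm, and the symbols $O_P$, $o_P$ applied to matrices refer to it. Singular values $\sigma_1\le\sigma_2\le\dots$ are listed in increasing order. A Ginibre matrix has independent standard complex Gaussian entries. "W.h.p." means with probability tending to one, and $K$ denotes constants independent of $T$.

## 2 Free random variables and norms of random matrices

### 2.1 The ensemble

Throughout, the $x_t$ are independent centered circular complex Gaussian vectors with covariance $\Sigma$, and $N/T\to r\in(1,\infty)$. We assume that $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded and that the spectral distribution of $\Sigma$ converges. In Sections 2–4 we also assume $\tau/T\to0$.

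Put $X=T^{-1/2}(x_1,\dots,x_T)$. Let $U$ be the cyclic shift $e_t\mapsto e_{t+\tau}$ of $\mathbb C^T$, let $E=(e_1,\dots,e_\tau)$, and let $E_j=U^jE$. Thus $E_{-1}$ selects the last $\tau$ times. Then

$$
C=XDX^\dagger,\qquad C^{\rm cyc}=XU^\dagger X^\dagger,\qquad D=U^\dagger(1-EE^\dagger).
$$

The law of the anti-Wishart matrix $W=X^\dagger X$ is invariant under unitary conjugation. Almost surely its spectrum eventually lies in a fixed compact subset of $(0,\infty)$, and its spectral distribution converges to a law $\nu$ that is not a point mass [12]. Define

$$
s=\Big(\int\lambda^{-2}d\nu\Big)^{-1/2},\qquad p=s\int\lambda^{-1}d\nu\in(0,1),\qquad q=p^2 .
$$

For $\Sigma=1$ one has $s^2=(r-1)^3/r$ and $q=1-1/r$. We shall work with

$$
H=sW^{-1},\qquad A=UH,\qquad \zeta=z/s,\qquad \xi=|\zeta|^2 .
$$

### 2.2 Operational tools

We quote three results. In them $Q$ is a $T\times T$ Haar unitary matrix.

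1. *Strong freeness* [13]. Let $M_1,M_2$ be deterministic normal matrices whose spectral distributions converge to compactly supported laws. Suppose their spectra eventually lie in every neighborhood of the supports. Then normalized traces and norms of $*$-polynomials in $M_1$ and $QM_2Q^\dagger$ converge almost surely to those of free elements.
2. *Spectral radius* [14]. If a Haar unitary $u$ is $*$-free from a bounded element $h$, the spectral radius of $uh$ is $\varphi(h^*h)^{1/2}$, where $\varphi$ is the trace.
3. *Concentration* [15]. If a real function $f(Q)$ is $\lambda$-Lipschitz in the Hilbert–Schmidt norm, then $\mathbb P(|f-\mathbb Ef|>t)\le2\exp(-Tt^2/K\lambda^2)$.

The spectrum of $U$ consists of the roots of unity of order $T/\gcd(T,\tau)\to\infty$, with equal multiplicities. Hence $(U,H)$ converges in moments to a free pair $(u,h)$, where $u$ is Haar unitary, $\varphi(h)=p$ and $\varphi(h^2)=1$.

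The elements $h_i=u^ihu^{-i}$ are free, and $(uh)^k=h_1\cdots h_ku^k$. Words of non-zero net degree in $u$ have zero trace. Therefore, for any polynomial $f$,

$$
\varphi\big((hu^*)^jf(h)(uh)^k\big)=\delta_{jk}\,\varphi(f(h)),\qquad 
\varphi\big(u^{-j}(uh)^k\big)=\delta_{jk}\,p^k. \tag{3}
$$

The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *For every $\theta>1$ there is $\ell$ such that $\|A^\ell\|\le\theta^\ell/2$ w.h.p. In particular, w.h.p. $\|A^k\|\le K\theta^k$ for all $k$.*

**Lemma 2.** *(a) For every $*$-polynomial $w$,*
$$E^\dagger w(U,H)E=\varphi(w(u,h))\,1_\tau+o_P(1).$$

*(b) For every $\theta>1$ there is a random variable $\chi\in[0,1]$, equal to $1$ w.h.p., such that for all $k\ge1$*
$$\mathbb E\,\chi\|E^\dagger A^kE\|\le Kk\theta^k\sqrt{\tau/T}.$$

## 3 Short time lags – reduction to a $\tau\times\tau$ problem

### 3.1 Cyclic and true matrices

Fix $\rho<1$. By Lemma 1, w.h.p. $\mathcal R=(1-\zeta A)^{-1}$ is analytic and bounded for $|\zeta|\le\rho$. We have

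$$
(C^{\rm cyc}-z)X=XU^\dagger(1-\zeta A)W,\qquad (C-z)X=XU^\dagger(1-\zeta A-EE^\dagger)W, \tag{4}
$$

and both $C$ and $C^{\rm cyc}$ vanish on $\ker X^\dagger$. So w.h.p. $C^{\rm cyc}$ has no eigenvalue in $0<|z|\le\rho s$, and its resolvent is bounded on any fixed compact subset of $0<|z|<s$.

Sylvester's identity applied to (4) gives

$$
\det(C-z)=\det(C^{\rm cyc}-z)\,(-\zeta)^\tau\det\Phi(\zeta),\qquad 
\Phi(\zeta)=\sum_{k\ge0}\zeta^kE^\dagger A^{k+1}E, \tag{5}
$$

because $E^\dagger\mathcal RE=1+\zeta\Phi$. The matrix $\Phi(0)=E_{-1}^\dagger HE$ is almost surely invertible, since $H$ has a density. Thus the non-zero eigenvalues of $C$ in $|z|\le\rho s$ correspond, with multiplicity, to the zeros of $\det F_T$, where

$$
F_T(\zeta)=\sqrt{T/(1-q)}\;\Phi(\zeta).
$$

### 3.2 Gaussian form of the reduced matrix

We reveal $H$ through its action on one block of vectors at a time. This conditioning technique comes from the analysis of iterative algorithms [16, 17]. Define the $T\times\tau$ matrices

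$$
V_k=A^kE,\qquad Y_k=\frac{(H-p)V_k}{\sqrt{1-q}},\qquad\text{so that}\qquad V_{k+1}=U\big(pV_k+\sqrt{1-q}\,Y_k\big). \tag{6}
$$

By (3) and Lemma 2(a), for fixed $j,k$,

$$
V_j^\dagger V_k=\delta_{jk}+o_P(1),\qquad Y_j^\dagger Y_k=\delta_{jk}+o_P(1),\qquad V_j^\dagger Y_k=o_P(1). \tag{7}
$$

Let $B_k=(V_0,\dots,V_k,Y_0,\dots,Y_{k-1})$. By (6) it is determined by $Y_0,\dots,Y_{k-1}$. Let $\Pi_k$ project onto the orthogonal complement of its columns, and let $\mathcal U_k$ be the group of unitaries that fix these columns.

*Invariance.* Given $Y_0,\dots,Y_{k-1}$, the law of $H$ is invariant under conjugation by $\mathcal U_k$. This is clear for $k=0$. Suppose it holds for $k$. Conjugating $H$ by $Q\in\mathcal U_k$ replaces $Y_k$ by $QY_k$. So further conditioning on $Y_k$ preserves invariance under the stabilizer of $Y_k$ in $\mathcal U_k$, which contains $\mathcal U_{k+1}$.

The same equivariance shows that in the polar decomposition $\Pi_kY_k=\Theta_kP_k$, the factor $\Theta_k$ is conditionally a uniform isometry into the range of $\Pi_k$. (If $P_k$ is singular, we complete $\Theta_k$ at random.)

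*Coupling.* Take fresh independent $T\times\tau$ matrices $g_k'$ with i.i.d. complex Gaussian entries of variance $1/T$, and set

$$
S_k=(g_k'^\dagger\Pi_kg_k')^{1/2},\qquad g_k=\Theta_kS_k+(1-\Pi_k)g_k' .
$$

Given everything constructed before step $k$, the matrix $g_k$ has the law of $g_k'$. Hence $g_0,g_1,\dots$ are independent Gaussian matrices, and $g_k$ is independent of $B_k$. W.h.p.,

$$
Y_k=g_kS_k^{-1}P_k+B_k(B_k^\dagger B_k)^{-1}B_k^\dagger\big(Y_k-g_kS_k^{-1}P_k\big).
$$

By (7) and $\tau/T\to0$, the matrices $P_k$, $S_k$ and $B_k^\dagger B_k$ equal $1+o_P(1)$, while $B_k^\dagger Y_k$ and $B_k^\dagger g_k$ are $o_P(1)$. Therefore

$$
Y_k=g_k\,(1+o_P(1))+B_k\,o_P(1). \tag{8}
$$

*The end of the record.* The errors in (8) multiply from the right, so they remain relatively small on a small set of rows. For fixed $l\ge1$ and large $T$ we have $E_{-l}^\dagger V_0=0$, $E_{-l}^\dagger U=E_{-l-1}^\dagger$ and $E_{-l}^\dagger g_k=O_P(\sqrt{\tau/T})$. Induction on $k$ in (6) and (8) then gives, for every fixed $l\ge1$,

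$$
E_{-l}^\dagger B_k=O_P\big(\sqrt{\tau/T}\big),\qquad E_{-l}^\dagger(Y_k-g_k)=o_P\big(\sqrt{\tau/T}\big).
$$

Now iterate (6). Since $E^\dagger E_{k+1}=0$ for large $T$, the coefficient of $\zeta^k$ in $F_T$ equals

$$
\sqrt T\sum_{j=0}^kp^{k-j}E_{j-k-1}^\dagger Y_j
=\sum_{j=0}^kp^{k-j}\,\sqrt T\,E_{j-k-1}^\dagger g_j+o_P(\sqrt\tau). \tag{9}
$$

The blocks $\sqrt T E_{-l}^\dagger g_j$ are independent Ginibre matrices, and each occurs only for $k=l+j-1$. So the sums on the right of (9) are independent Ginibre matrices $G_k$ multiplied by $\sqrt{1+q+\dots+q^k}$.

A diagonal argument extends the coupling to a number of coefficients that tends slowly to infinity. We choose the remaining $G_k$ independently. The tails of the two series are negligible by Lemma 2(b) with $\theta\rho<1$, and by $\mathbb E\|G_k\|\le K\sqrt\tau$. We have proved the following.

**Proposition 3.** *Let $\tau/T\to0$. The data can be coupled with independent $\tau\times\tau$ Ginibre matrices $G_k$ so that, for every $\rho<1$,*

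$$
\sup_{|\zeta|\le\rho}\|F_T(\zeta)-F(\zeta)\|=o_P(\sqrt\tau),\qquad 
F(\zeta)=\sum_{k\ge0}\sqrt{1+q+\dots+q^k}\;G_k\,\zeta^k. \tag{10}
$$

## 4 Analysis of the spectrum inside the hole

Each entry of $F(\zeta)$ has variance $\kappa(\xi)$. We need this function and its logarithmic Laplacian:

$$
\kappa=\frac1{(1-\xi)(1-q\xi)},\qquad 
\varrho=\partial_\zeta\partial_{\bar\zeta}\log\kappa=\frac1{(1-\xi)^2}+\frac q{(1-q\xi)^2}.
$$

### 4.1 Fixed time lag

For fixed $\tau$, Proposition 3 gives $\det F_T\to\det F$ in law, locally uniformly. The limit is not identically zero, so the zeros converge by Hurwitz's theorem. Since $F(\zeta)/\sqrt\kappa$ is a Ginibre matrix,
$$\mathbb E\log|\det F(\zeta)|=\tfrac\tau2\log\kappa+{\rm const}.$$
Applying $\frac1{2\pi}\nabla^2$ gives the mean density of zeros.

**Theorem 1.** *In the ensemble of Section 2.1, fix $\tau$. The points $z/s$, where $z$ runs over the non-zero eigenvalues of $C$, converge in law in the open unit disc to the zeros of $\det F$. The limiting process has intensity $\tau\varrho/\pi$, so its mean number of points in $|\zeta|<\rho$ is (2). For $C^{\rm cyc}$ the limiting process is empty.*

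For white noise with $N=2T$, formula (2) gives about $4.9\,\tau$ eigenvalues within $90\%$ of the radius of the hole. As $q\to0$, $F$ becomes the power series of [8], whose singular points are determinantal. For $\tau=1$ we recover the rescaled kernel of [5, Corollary 1.10], with noise variance $1-q$.

### 4.2 Growing time lag

Sorting the times modulo $\tau$ shows that $C$ is also the unit-lag matrix pooled from $\tau$ independent recordings of almost equal length. A growing $\tau$ therefore describes experiments with many trials as well.

In this regime (10) does not control the determinant by itself. We bound the small singular values using the fact that the earliest observations enter $C$ linearly. The following lemma, proved in Appendix C, holds for any $1\le k\le T$.

**Lemma 4.** *Let $X_0$ consist of $k$ columns of $X$. Let $B$ be an invertible $N\times N$ matrix and let $Y,Z$ be $N\times k$ matrices, jointly independent of $X_0$, with $Y$ of rank $k$. Suppose that $B$, $Y$, $Z$ and $(Y^\dagger Y)^{-1}$ are $O_P(1)$. Then*

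$$
\big(B+(X_0-Z)Y^\dagger\big)^{-1}=B^{-1}-\sqrt{T/k}\;B^{-1}\Xi B^{-1},\qquad {\rm Tr}\,|\Xi|^{1/2}=O_P(k).
$$

Fix $0<|\zeta|<1$ and put $X_j=XE_j$. Then
$$C-z=B+(X_0-X_{-1})X_1^\dagger,$$
where $B+z$ is $(T-\tau)/T$ times the cyclic matrix of the shorter record $x_{\tau+1},\dots,x_T$. Section 3.1, applied to that record, gives $B^{-1}=O_P(1)$. Lemma 4 and Weyl's inequality now yield

$$
\sum_{j\le\tau}\sigma_j(C-z)^{-1/2}=O_P\big(\tau\,(T/\tau)^{1/4}\big). \tag{11}
$$

For $c\in\mathbb C^\tau$ define $R=XW^{-1}\mathcal REc$. From (4), w.h.p.,

$$
(C-z)R=-\zeta XE_{-1}\Phi(\zeta)c,\qquad \|R\|\ge\|c\|/K. \tag{12}
$$

The min–max principle gives $\sigma_j(C-z)\le K\sigma_j(\Phi)$ for $j\le\tau$. For $\hat F=F_T/\sqrt\tau$, estimate (11) therefore implies
$$\frac1\tau\sum_j\sigma_j(\hat F(\zeta))^{-1/2}=O_P(1).$$

By (10), $\|\hat F(\zeta)\|$ is bounded w.h.p., and the singular values of $\hat F(\zeta)/\sqrt\kappa$ converge to the quarter-circle law. The last bound makes the logarithm uniformly integrable, so in probability

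$$
\frac1\tau\log|\det\hat F(\zeta)|\longrightarrow\frac12\log\kappa-\frac12 . \tag{13}
$$

On $|\zeta|<\rho$ the left side is w.h.p. subharmonic and bounded above by a constant. By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, this bound eventually holds and (13) holds in Lebesgue measure. The compactness theorem for subharmonic functions [18, Theorem 4.1.9] upgrades this to convergence in $L^1_{\rm loc}$. We may therefore take Laplacians.

**Theorem 2.** *In the ensemble of Section 2.1, let $\tau\to\infty$ and $\tau/T\to0$. For every continuous $f$ with compact support in the open unit disc,*

$$
\frac1\tau\sum_{z\ne0}f(z/s)\longrightarrow\frac1\pi\int f(\zeta)\,\varrho(|\zeta|^2)\,d^2\zeta
$$

*in probability, where the sum is over the eigenvalues of $C$. In particular, the number of eigenvalues in $0<|z|<\rho s$ equals (2) times $1+o_P(1)$.*

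### 4.3 Eigenvectors and their correlator

Let $z$ be an eigenvalue with $0<|\zeta|\le\rho$. Take unit vectors with $\Phi(\zeta)c=0$ and $\tilde c^\dagger\Phi(\zeta)=0$, and put

$$
v=\mathcal REc,\qquad \tilde v=U^\dagger\mathcal R^\dagger E\tilde c=(1-\bar\zeta U^\dagger H)^{-1}E_{-1}\tilde c .
$$

These are right and left null vectors of $D-\zeta H=U^\dagger(1-\zeta A-EE^\dagger)$, and up to scale all null vectors arise in this way. The eigenvectors of $C$ are $R=XW^{-1}v$ and $L=XW^{-1}\tilde v$. Note that $v=X^\dagger R$ and $\tilde v=X^\dagger L$ are the time series obtained by projecting the data on the eigenvectors.

Expand $v$ in powers of $\zeta$ and truncate the series by Lemma 1. Lemma 2(a) and (3) give, uniformly in $\zeta$ and $c$,

$$
\|v\|^2=\frac1{1-\xi}+o_P(1),\qquad v^\dagger Hv=\frac p{1-\xi}+o_P(1),\qquad E_j^\dagger v=(p\zeta)^jc+o_P(1) \tag{14}
$$

for fixed $j\ge0$. The same holds for $\tilde v$, with $E_{-1-j}$, $\bar\zeta$ and $\tilde c$ in the last formula.

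Next, $\tilde v^\dagger Hv=\tilde c^\dagger E^\dagger\mathcal RA\mathcal REc=\zeta\,\tilde c^\dagger\Phi'(\zeta)c$. For a simple eigenvalue, the self-overlap [19], which is the squared condition number, is therefore

$$
O=\frac{\|L\|^2\|R\|^2}{|L^\dagger R|^2}
=\frac{(\tilde v^\dagger H\tilde v)(v^\dagger Hv)}{|\tilde v^\dagger Hv|^2}
=\frac{qT\,(1+o_P(1))}{(1-q)\,\xi(1-\xi)^2\,|\tilde c^\dagger F_T'(\zeta)c|^2}. \tag{15}
$$

For fixed $\tau$, it remains to find the law of $\mathcal J=|\tilde c^\dagger F'(\zeta)c|^2$ at a zero of $\det F$. Condition on $G_1,G_2,\dots$ and consider the map
$$(\zeta,M)\mapsto M-\big(F(\zeta)-G_0\big)$$
on matrices $M$ of rank $\tau-1$. Matrices of lower rank have a null image, so the preimages of $G_0$ are almost surely the zeros. The unit normal at $M$ is $\tilde cc^\dagger$, so the real Jacobian is $\mathcal J$. If $\pi_\zeta$ is the density of $F(\zeta)$, the area formula gives

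$$
\mathbb E\sum_{\rm zeros}f(\zeta,\mathcal J)=\int d^2\zeta\int_{\det M=0}\pi_\zeta(M)\,
\mathbb E\big[\mathcal Jf(\zeta,\mathcal J)\,\big|\,F(\zeta)=M\big]\,dM. \tag{16}
$$

In particular, almost surely $\mathcal J\neq0$ at every zero. The zeros are thus simple, and (15) passes to the limit by (10).

Given $F(\zeta)=M$, the derivative $F'(\zeta)$ is a multiple of $M$ plus $\sqrt{\kappa\varrho}$ times a Ginibre matrix. So $\mathcal J/(\kappa\varrho)$ is conditionally exponential, and the factor $\mathcal J$ in (16) turns its density into $\gamma e^{-\gamma}$.

**Theorem 3.** *Consider the ensemble of Section 2.1.*

*(a) Let $\tau/T\to0$, and fix $\rho<1$ and $j\ge0$. Uniformly over eigenvalues with $0<|\zeta|\le\rho$ and their eigenvectors, both ratios*

$$
\frac{\|E_j^\dagger X^\dagger R\|^2}{\|X^\dagger R\|^2},\qquad 
\frac{\|E_{-1-j}^\dagger X^\dagger L\|^2}{\|X^\dagger L\|^2}
$$

*equal $(1-\xi)(q\xi)^j+o_P(1)$.*

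*(b) For fixed $\tau$, the points $\zeta$ marked with $O/T$ converge in law on $0<|\zeta|<1$. In the limiting process, the mark of a point at $\zeta$ is distributed, in the Palm sense, as*

$$
\frac q{1-q}\,\frac{1-q\xi}{\xi(1-\xi)\varrho(\xi)}\cdot\frac1\gamma,
$$

*where $\gamma$ has density $\gamma e^{-\gamma}$ on $(0,\infty)$.*

Thus a fraction $(1-\xi)/(1-q\xi)$ of the projected series sits at the beginning of the record for $R$, and at its end for $L$. The term $j=0$ agrees with the overlap in [11]. For comparison, outlier eigenvectors of a Jordan block with polynomially small noise are completely localized [20].

The variable $1/\gamma$ is the one known from the Ginibre bulk [21, 22]. Its mean is one, so the overlap-weighted intensity of the limiting process is
$$\frac{\tau q\,(1-q\xi)}{\pi(1-q)\,\xi(1-\xi)}.$$

## 5 Deep time lags – closing of the hole

### 5.1 The quaternionic Green's function

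In this section $\Sigma=1$ and $\tau/T\to\beta\in(0,1)$. Sorting the times modulo $\tau$ makes $D$ a direct sum of nilpotent Jordan blocks $J_m$. The number of blocks of size $m$, divided by $T$, tends to $w_m=(\beta-|1-m\beta|)_+$. At least one $w_m$ with $m\ge2$ is positive.

Consequently $C$ converges in $*$-moments to a free compound Poisson element $y$ [23]. Its mixed free cumulants of order $k$ are $r^{k-1}$ times the corresponding limiting mixed moments of $D$. In Appendix C we check that the spectral distribution of $C$ converges in probability to the Brown measure $\mu$ of $y$. This measure is rotationally invariant, because $D$ is unitarily equivalent to $e^{i\alpha}D$ for every real $\alpha$.

For $z,\eta>0$ let $S=\varphi\log(|z-y|^2+\eta^2)$, $a=\frac r2\partial_zS$ and $b=\frac r2\partial_\eta S>0$, with derivatives in the real variables. The Green's function is

$$
\mathcal G=({\rm id}\otimes\varphi)\begin{pmatrix}i\eta&z-y\\z-y^*&i\eta\end{pmatrix}^{-1}
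=\frac1r\begin{pmatrix}-ib&a\\a&-ib\end{pmatrix}.
$$

The function $n_\eta(z)=za$ is $r$ times the radial distribution function of the regularized Brown measure. It is continuous, and as $\eta\to0$ it tends to $n(z)=r\mu(|\lambda|\le z)$ at continuity points [24, Chapter 11]. The zero modes give $n(0)\ge r-1>0$.

For large $\eta$, the matrix-valued moment–cumulant relation [24, Chapter 9] gives the equation of Nowak and Tarnowski [2], here in Hermitized form:

$$
\begin{pmatrix}i\eta&z\\z&i\eta\end{pmatrix}=\mathcal G^{-1}+\lim\frac1T\,{\rm bTr}\big[\mathcal D(1-r\mathcal G\mathcal D)^{-1}\big],
\qquad \mathcal D=\begin{pmatrix}0&D\\D^\dagger&0\end{pmatrix},
$$

where ${\rm bTr}$ is the block trace. Multiply by $r\,d\mathcal G$ and take the trace. The result says that $(a,b)$ is a stationary point of $2za+2\eta b-r\log(a^2+b^2)+\mathcal L$, where

$$
\mathcal L=\lim\frac1T\log\det(1-r\mathcal G\mathcal D)=\sum_mw_m\log P_m,
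$$
$$
P_m=\det\big[(1-aJ_m)(1-aJ_m^\dagger)+b^2J_mJ_m^\dagger\big]\ge1 .
$$

Put $\omega=a^2$ and $\Delta=a^2+b^2$. Stationarity in $a$ at fixed $b$ reads

$$
2z-2ra/\Delta+\partial_a\mathcal L=0. \tag{17}
$$

With $\mathcal L$ regarded as a function of $(\omega,\Delta)$, the two stationarity conditions read

$$
\Delta\mathcal L_\Delta=r-\eta\Delta/b,\qquad \omega\mathcal L_\omega=-za+\eta\omega/b. \tag{18}
$$

All terms are real analytic in $\eta$, so (17) and (18) hold for every $\eta>0$.

### 5.2 The support of the spectrum

We do not need to solve (18). Two properties of $P_m$, $m\ge2$, are enough.

First, apply the Cauchy–Binet formula to the $m\times2m$ matrix $(1-aJ_m,\ bJ_m)$. The bipartite graph of its non-zero entries has no cycles, so each non-zero maximal minor is a monomial. Hence $P_m$ is a polynomial in $a^2,b^2$ with non-negative coefficients. It equals $1$ at $b=0$, and its leading term in $b$ is $b^{2(m-1)}$. It follows that $\log P_m$ is *strictly convex* in $t$ under the scaling $(\omega,\Delta)\mapsto e^t(\omega,\Delta)$. It also follows that

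$$
\omega\mathcal L_\omega+\Delta\mathcal L_\Delta\ \ge\ \sum_mw_m\Big(1-\frac1{P_m}\Big)\ \ge\ \sum_{m\ge2}\frac{w_m\,b^{2(m-1)}}{1+b^{2(m-1)}}. \tag{19}
$$

Second, $P_m=\det[M-a(J_m+J_m^\dagger)]$ with the diagonal matrix $M=1+\Delta J_mJ_m^\dagger$. The non-zero eigenvalues of $M^{-1/2}(J_m+J_m^\dagger)M^{-1/2}$ come in real pairs $\pm\lambda_i$, so
$$P_m=\det M\,\prod_i(1-\omega\lambda_i^2).$$
Every factor is positive for $\omega<\Delta$, by positive definiteness. Hence $\log P_m$ is *strictly concave* in $\log\omega$ at fixed $\Delta$.

The Hessian of $\mathcal L$ in $(\log\omega,\log\Delta)$ therefore takes both signs at every point of $0<\omega<\Delta$, and so is invertible. By the inverse function theorem, the pair $(\omega\mathcal L_\omega,\Delta\mathcal L_\Delta)$ takes each value at most countably often in this region.

Now let $\eta\to0$ along points $z_\eta\to z>0$ with $n_\eta(z_\eta)\to n_0$. Then $a\to n_0/z>0$. The variable $b$ stays bounded, since $b\to\infty$ in (17) would give $z=0$. Along a subsequence, one of two cases occurs.

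* *The limit of $b$ is positive.* Then (18) and (19) give
$$
\Delta\mathcal L_\Delta=r,\qquad \omega\mathcal L_\omega=-n_0,\qquad n_0<r. \tag{20}
$$
* *The limit of $b$ is zero.* Then $\partial_a\mathcal L\to0$, so (17) gives $n_0=r$. Also (18) gives $\Delta\mathcal L_\Delta\le r$.

At $b=0$ we have $\mathcal L_\Delta=\lim\frac1T\|(1-aD)^{-1}D\|_{\rm HS}^2$, and so $\Delta\mathcal L_\Delta=\sum_{k\ge1}(1-k\beta)_+a^{2k}$. The second case thus forces $z\ge s_{\rm ext}$, where $s_{\rm ext}$ is the positive root of

$$
\sum_{k\ge1}(1-k\beta)_+\Big(\frac r{s_{\rm ext}}\Big)^{2k}=r. \tag{21}
$$

Let $z_*$ be the outer radius of the support of $\mu$. Every $z>z_*$ has $n(z)=r$ and falls under the second case. Hence $z_*\ge s_{\rm ext}>0$.

Conversely, for $n(0)<n_0<r$ choose $z_\eta$ with $n_\eta(z_\eta)=n_0$. A limit point $z$ satisfies $n(z-)\le n_0\le n(z)$ and (20). As $n_0\uparrow r$ we have $z\to z_*$, and $b\to0$ by (19). The first equation of (20) then becomes (21) with $z_*$ in place of $s_{\rm ext}$. So $z_*=s_{\rm ext}$.

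Finally, suppose that $n$ had a constant value $n_0<r$ on an interval. Each $z$ in it would give a solution of (20) with $\omega=n_0^2/z^2$. These are uncountably many solutions, which is impossible. So $n$ is strictly increasing on $(0,s_{\rm ext})$.

**Theorem 4.** *Let the data be complex Gaussian with $\Sigma=1$, $N/T\to r>1$ and $\tau/T\to\beta\in(0,1)$. The spectral distribution of $C$ converges in probability to a rotationally invariant law whose support is the entire disc $|z|\le s_{\rm ext}$, with $s_{\rm ext}$ given by (21).*

Equation (21) is the radius predicted in [2], after the change of normalization from $1/(T-\tau)$ to $1/T$.

## 6 Conclusions

For short lags the matrices $C$ and $C^{\rm cyc}$ share a ring, but they differ inside it. The true matrix has of order $\tau$ non-zero eigenvalues in each smaller disc, and for white noise the hole closes once $\tau$ is proportional to $T$. An eigenvalue in the hole is therefore not by itself evidence of temporal correlation. Theorems 1–3 supply the benchmark. It depends on the spatial covariance only through $s$ and $q$, which are estimated consistently from ${\rm Tr}\,W^{-1}$ and ${\rm Tr}\,W^{-2}$.

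We have not treated real or non-Gaussian data, or the crossover at the inner edge. The means in Sections 4.1 and 4.3 are those of the limiting processes; we have not proved convergence of the finite-$T$ expectations.

## Appendix A. Powers of the cyclic matrix

We prove Lemma 1. Write $H=Q\Lambda Q^\dagger$ and condition on the diagonal matrix $\Lambda$, with $0\le\Lambda\le K$. Strong freeness does not apply directly, because $\Lambda$ may have outliers.

Let $I$ be the support of the limiting law of $\Lambda$. Choose $\delta_T\to0$ so that all but $o(T)$ entries of $\Lambda$ lie within $\delta_T$ of $I$. Define a diagonal matrix $Z$ that vanishes at the exceptional entries. Its other entries are independent, equal to zero with probability $1-\epsilon$, and otherwise uniform in the disc of radius $K$.

For $|t|=1$, the matrix $\Lambda+tZ$ almost surely has a limiting law that does not depend on $t$. Its second absolute moment is $1+\epsilon K^2/2$, which is below $\theta^2$ for small $\epsilon$. Its support $I+\{|z|\le K\}$ contains $[0,K]$, so there are no outliers. Tools 1 and 2 give an $\ell$, independent of $t$, such that

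$$
\lim_{T\to\infty}\big\|\big(UQ(\Lambda+tZ)Q^\dagger\big)^\ell\big\|<\theta^\ell/2 .
$$

The matrix under the norm is a polynomial of degree $\ell$ in $t$. Its value $A^\ell$ at $t=0$ is the average of its values at the $(\ell+1)$-th roots of unity. This proves the lemma.

## Appendix B. Corners of words

We prove Lemma 2, again conditioning on $\Lambda$. Let $M(Q)$ be a $\tau\times\tau$ matrix with $\|M(Q)-M(Q')\|\le\lambda\|Q-Q'\|_{\rm HS}$. Apply Tool 3 to $f^\dagger Mf'$, where $f,f'$ run over a $\frac14$-net of the unit sphere with at most $9^{2\tau}$ points. This gives

$$
\mathbb E\|M-\mathbb EM\|\le K\lambda\sqrt{\tau/T}. \tag{22}
$$

Let $w$ be a monomial of net degree $d$ in $U$, and let $\Omega={\rm diag}(e^{2\pi it/T})$. Replacing $H$ by $\Omega H\Omega^\dagger$ preserves its law and turns $w$ into $e^{-2\pi id\tau/T}\Omega w\Omega^\dagger$. Hence $\mathbb Ew_{tt'}=0$ unless $t-t'\equiv d\tau\pmod T$. In particular,

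$$
E^\dagger(\mathbb Ew)E=0\qquad\text{for }1\le|d|\le T/\tau-1. \tag{23}
$$

For $d=0$ the matrix $\mathbb Ew$ is diagonal. It is scalar, because the unit cyclic shift commutes with $U$ and preserves the law of $H$. The scalar tends to $\varphi(w(u,h))$. Together with (22) and (23), this proves (a).

For (b), let $\psi$ equal $1$ on $[0,\frac12]$, vanish on $[1,\infty)$ and be linear in between. With $\ell$ from Lemma 1, put
$$\chi=\psi\big(\|A^\ell\|/\theta^\ell\big)\,\mathbf 1_{\|\Lambda\|\le K}.$$
Where $\chi>0$ we have $\|A^k\|\le K\theta^k$ for all $k$.

The map $Q\mapsto\chi A^k$ is $Kk\theta^k$-Lipschitz. If $\chi$ is positive at both points, this follows by telescoping $A^k-A'^k$ and from the Lipschitz property of $\chi$. If it vanishes at one of them, the latter property suffices.

Since $\chi$ is invariant under conjugation of $H$ by $\Omega$, (23) also holds for $\chi A^k$. Thus (22) proves (b) for $k\le T/\tau-1$. For larger $k$ we have $1\le\sqrt{(k+1)\tau/T}$, and (b) follows from $\chi\|A^k\|\le K\theta^k$.

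## Appendix C. Small singular values

We first show that for a $k\times k$ Ginibre matrix $G$ and any deterministic $M$,

$$
\mathbb E\sum_{j=1}^k\sigma_j\big(M+G/\sqrt k\big)^{-1/2}\le Kk. \tag{24}
$$

We follow the distance method of [25]. For a matrix of full column rank, $\sum_l\sigma_l^{-2}=\sum_ld_l^{-2}$, where $d_l$ is the distance from column $l$ to the span of the others.

For $j\ge2$, delete $i=\lfloor j/2\rfloor$ columns. In the remaining matrix, $kd_l^2$ stochastically dominates a Gamma variable of shape $i+1$, so $\mathbb Ed_l^{-2}\le k/i$. Interlacing gives $(j-i)\,\mathbb E\sigma_j^{-2}\le k^2/i$, and hence $\mathbb E\sigma_j^{-1/2}\le K(k/j)^{1/2}$. For $j=1$ we delete nothing and obtain $\mathbb E\sigma_1^{-1}\le\sum_l\mathbb Ed_l^{-1}\le Kk^{3/2}$. Summation proves (24).

*Proof of Lemma 4.* Let $\Gamma=(Y^\dagger B^{-1}\Sigma(B^{-1})^\dagger Y)^{1/2}$. The hypotheses give $\Gamma^{-1}=O_P(1)$. Conditionally on $B,Y,Z$,

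$$
1+Y^\dagger B^{-1}(X_0-Z)=\sqrt{k/T}\;\Gamma\,\big(M+G/\sqrt k\big),
$$

with $M$ deterministic and $G$ Ginibre. The Woodbury formula gives the stated identity with
$$\Xi=(X_0-Z)\big(M+G/\sqrt k\big)^{-1}\Gamma^{-1}Y^\dagger,$$
and (24) gives the bound.

*Convergence for deep lags.* Fix $z\ne0$. Start from the matrix $-z$ and add the terms of $C$ in groups of at most $\tau$ consecutive times, latest first. This takes a bounded number of steps. Each step has the form in Lemma 4 with $Z=0$, and $Y^\dagger Y$ is a principal submatrix of $W$.

Suppose ${\rm Tr}\,|B^{-1}|^\epsilon=O_P(T)$ before a step, with $0<\epsilon\le\frac12$. Lemma 4 gives ${\rm Tr}\,|\sqrt{T/k}\,\Xi|^\epsilon=O_P(T)$. Hölder's inequality for Schatten quasi-norms and the subadditivity of ${\rm Tr}\,|\cdot|^{\epsilon/3}$ give the same bound after the step, with exponent $\epsilon/3$.

Hence ${\rm Tr}\,|C-z|^{-\epsilon}=O_P(T)$ for some $\epsilon>0$. Since $\|C\|=O_P(1)$, the logarithm is uniformly integrable in probability for the singular value distributions of $C-z$. These distributions converge to the law of $|y-z|$. By Girko's lemma [26, Lemma 4.3], these two facts imply that the spectral distribution of $C$ converges in probability to the Brown measure of $y$.

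## References

[1] Jarosz A 2010 arXiv:1010.2981.

[2] Nowak M A and Tarnowski W 2016 *Spectra of large time-lagged correlation matrices from Random Matrix Theory*, arXiv:1612.06552.

[3] Bose A and Hachem W 2020 *J. Multivariate Anal.* **178** 104623.

[4] Yao J and Yuan W 2022 *Ann. Appl. Probab.* **32** 3450.

[5] Bordenave C and Capitaine M 2016 *Comm. Pure Appl. Math.* **69** 2131 (numbering as in arXiv:1403.6001).

[6] Bordenave C, Capitaine M and Chapon F 2024 *Outliers of perturbations of banded Toeplitz matrices*, arXiv:2410.16439.

[7] Życzkowski K and Sommers H-J 2000 *J. Phys. A* **33** 2045.

[8] Krishnapur M 2009 *Ann. Probab.* **37** 314.

[9] Peres Y and Virág B 2005 *Acta Math.* **194** 1.

[10] Fares A 2025 arXiv:2509.03252.

[11] Bousseyroux P and Potters M 2026 *Finite-rank multiplicative perturbations of rotationally invariant non-Hermitian random matrices*, arXiv:2609.07220.

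[12] Bai Z and Silverstein J W 2010 *Spectral Analysis of Large Dimensional Random Matrices* (Springer).

[13] Collins B and Male C 2014 *Ann. Sci. Éc. Norm. Supér.* **47** 147.

[14] Haagerup U and Larsen F 2000 *J. Funct. Anal.* **176** 331.

[15] Meckes E and Meckes M 2013 *Electron. Commun. Probab.* **18** no. 78.

[16] Bolthausen E 2014 *Commun. Math. Phys.* **325** 333.

[17] Rangan S, Schniter P and Fletcher A K 2019 *IEEE Trans. Inf. Theory* **65** 6664.

[18] Hörmander L 1983 *The Analysis of Linear Partial Differential Operators I* (Springer).

[19] Chalker J T and Mehlig B 1998 *Phys. Rev. Lett.* **81** 3367.

[20] Basak A 2025 arXiv:2509.13274.

[21] Bourgade P and Dubach G 2020 *Probab. Theory Relat. Fields* **177** 397.

[22] Fyodorov Y V 2018 *Commun. Math. Phys.* **363** 579.

[23] Nica A and Speicher R 2006 *Lectures on the Combinatorics of Free Probability* (Cambridge University Press).

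[24] Mingo J A and Speicher R 2017 *Free Probability and Random Matrices* (Springer).

[25] Tao T and Vu V, with an appendix by Krishnapur M 2010 *Ann. Probab.* **38** 2023.

[26] Bordenave C and Chafaï D 2012 *Probab. Surv.* **9** 1.
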